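# Iteration Complexity of Piecewise Linear Function Fitting via Adaptive Discretization

Claude

*Autonomous unpublished manuscript*

Exact methods for fitting a continuous univariate function by a continuous piecewise linear (PWL) function with $B$ breakpoints solve a sequence of discrete fitting problems. After each solve, they add the points of largest error. We ask how many solves are needed to reach a tolerance $\varepsilon$ in the maximum norm, when all subproblems are solved exactly. For functions with uniformly bounded variation and fixed slope bounds, the worst case is $\Theta(1/\varepsilon)$. The lower bound uses $B=3$, a four-piece function depending on $\varepsilon$ and a particular six-point start. It holds whichever optimal solutions the solver returns. For a fixed $C^2$ function with positive second derivative and inactive coefficient bounds, the worst case is $\Theta(\log(1/\varepsilon))$, and we determine the leading constant when all error peaks are added. We then modify the method in two ways: it selects a canonical optimal solution, and it bisects the gaps in which this solution fails. For every $L$-Lipschitz function on the unit interval, the modified method needs $\mathcal O(B\log(L/\varepsilon))$ solves. If the function consists of $s$ convex or concave parts, each iteration adds $\mathcal O(B+s)$ points. Neither modification suffices alone.

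*Key words:* piecewise linear function; free-knot linear spline; adaptive discretization; semi-infinite programming; iteration complexity; mixed-integer linear programming (MILP)

## 1. Introduction

A best PWL approximation of a continuous function is subject to infinitely many error constraints. The standard remedy is to impose finitely many of them, solve the discrete problem globally, add the points at which the result is worst, and repeat. Every iteration costs one global solve.

Rebennack and Kallrath (2015) follow this scheme with non-convex models. Rebennack and Krasko (2020) formulate the discrete problem as a MILP and prove finite convergence, without a rate. Kong and Maravelias (2020) also use MILP models. Warwicker and Rebennack (2025) replace them by the geometric algorithm of Imai and Iri (1986), which makes each iteration much cheaper. The review in Duguet et al. (2026) describes refinement at the worst points as the principle common to these methods. Codsi et al. (2025) obtain fast dichotomy algorithms, but for PWL functions that may be discontinuous.

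The principle goes back to the first algorithm of Remez (see Cheney 1966) and to Blankenship and Falk (1976). For general problems, packing arguments bound its number of iterations (Mutapcic and Boyd 2009). Seidel and Küfer (2019) show that it may converge only linearly, and give a quadratically convergent variant for smooth problems with a strongly stable solution. These assumptions do not cover PWL fitting. The error has kinks that move with the decision variables, and best approximations need not be unique.

To our knowledge, it has not been asked how many iterations PWL fitting really takes, or whether the worst point is a good point to add. We answer both questions for the maximum difference, assuming exact solution of all subproblems. Our contributions are these:

- The algorithm of Rebennack and Krasko takes $\mathcal O(1/\varepsilon)$ iterations for bounded variation and bounded slopes. On a family of four-piece functions with a given start, it takes more than $1/(12\varepsilon)$ iterations with *every* solver (Theorem 1). For the cosine with an equidistant start, an unfavorable solver forces $1/(4\varepsilon)$ data points under *every* refinement rule (Theorem 2).
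- For fixed $f\in C^2$ with $f''>0$ and inactive bounds, the worst case is $\Theta(\log(1/\varepsilon))$. We give the exact leading constant if $B\le4$ or if all error peaks are added (Theorem 3).
- For $L$-Lipschitz $f$ on an interval of length $W$, a new algorithm stops after at most $6(B-1)\lceil\log_2(2LW/\varepsilon)\rceil+1$ iterations. If $f$ has $s$ convex or concave parts, each iteration adds at most $3(B+s-2)$ points (Theorem 4). On the instances of the first item, it needs only $\mathcal O(\log(1/\varepsilon))$ iterations and points.

The new algorithm builds on two known ideas. Its canonical solution is a version of the greedy minimum-link path (Imai and Iri 1986, Guibas et al. 1993). Its analysis uses the observation of Clarkson (1995) that a wrong intermediate solution must violate one of a few decisive constraints. We prove that this observation carries over to the non-convex fitting problem, and we combine it with bisection in place of random sampling.

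Sect. 2 recalls the existing algorithm, and Sect. 3 gives the lower bounds. Smooth convex functions are treated in Sect. 4. We develop the new algorithm in Sect. 5 and close with Sect. 6.

## 2. State-of-the-Art Algorithm for Continuous Function Fitting

Let $f$ be continuous on $[\underline X,\overline X]$. Put $W=\overline X-\underline X$ and $n=B-1$. We call a function *admissible* if it is continuous and PWL with at most $n$ segments, and its slopes and intercepts obey the given bounds. The maximum norm on $[\underline X,\overline X]$ is $\|\cdot\|$, and $E^*$ is the infimum of $\|p-f\|$ over admissible $p$.

**Definition 1.** A *discretization* $\mathcal I$ is a finite subset of $[\underline X,\overline X]$ containing both endpoints. Its *gaps* are the open intervals between consecutive points. A function $p$ *fits* a set at level $e$ if $|p-f|\le e$ on that set. The least level at which an admissible function fits $\mathcal I$ is $e(\mathcal I)$. □

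For finite bounds and $|\mathcal I|\ge B$, the MILP of Rebennack and Krasko (2020, Theorem 2) computes $e(\mathcal I)$ and a function $p$ attaining it. We have $e(\mathcal I)\le E^*\le\|p-f\|$, and we call
$$V=\|p-f\|-e(\mathcal I)$$
the *excess*. With exact solves, their algorithm and refinement rule read as follows.

**Algorithm 1** (worst-point refinement).

1. **Initialize:** Take a discretization $\mathcal I$ with more than $B$ points.
2. **Solve:** Find an admissible $p$ that fits $\mathcal I$ at level $e(\mathcal I)$.
3. **Check:** If $V\le\varepsilon/2$, return $p$.
4. **Refine:** On each segment of $p$, take a maximizer of $p-f$ and one of $f-p$. Add each to $\mathcal I$ if its value is at least $e(\mathcal I)+\varepsilon/3$. Go to 2.

An *iteration* is one execution of step 2. In Sect. 4, we also consider the *all-peaks rule*, which adds every local maximizer of $|p-f|$ with value at least $e(\mathcal I)+\varepsilon/3$. Whenever a proof chooses $p$ on behalf of the solver, each of its $n$ segments contains a data point of its own, so that $p$ is a solution of the MILP.

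The usual packing argument gives a first bound.

**Proposition 1.** *Let $f$ have finite total variation $\operatorname{Var}f$, and let admissible slopes be at most $C$ in absolute value. Then Algorithm 1 takes at most $1+2(\operatorname{Var}f+CW)/\varepsilon$ iterations.*

*Proof.* Let $\varphi(x)$ be the variation of $f$ on $[\underline X,x]$ plus $C(x-\underline X)$. A non-final iteration adds a point $x$ with $|p-f|(x)=e(\mathcal I)+V$. Hence $|\varphi(x)-\varphi(y)|\ge V>\varepsilon/2$ for all $y\in\mathcal I$. The range of $\varphi$ has length $\operatorname{Var}f+CW$. □

## 3. Two Causes of Slow Convergence

### 3.1. The Refinement Rule

In our first example, the worst point is always a breakpoint. Adding it moves the breakpoint by only $\mathcal O(\varepsilon)$, although a fixed distance has to be covered.

For $0<\varepsilon\le1/12$, let $f_\varepsilon$ be the PWL interpolant of
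$$(-\varepsilon,\,2+2\varepsilon),\quad(0,0),\quad(2,0),\quad(3,\,-2+6\varepsilon),\quad(4,\,12\varepsilon).$$
Its total variation is $6+2\varepsilon$.

**Theorem 1.** *Let $f=f_\varepsilon$ and $B=3$, and let the bounds allow all slopes and intercepts in $[-2,2]$. Started from $\{-\varepsilon,0,1,2,3,4\}$, Algorithm 1 takes more than $1/(12\varepsilon)$ iterations, whichever optimal solutions are chosen in step 2.*

*Proof.* Consider $\mathcal I=\{-\varepsilon,0,2,3,4\}\cup\mathcal A$, where $\mathcal A\subset[1,3/2]$ has largest element $\alpha$. Put
$$e=\frac{\alpha(1+\varepsilon)}{\alpha+\varepsilon}=1+\delta,\qquad \ell_\alpha(x)=e\Big(1-\frac{2x}{\alpha}\Big),\qquad\lambda(x)=-1+6\varepsilon(x-2).$$
Then $0\le\delta\le\varepsilon/3$, and both lines obey the bounds. The error $\ell_\alpha-f$ equals $-e,e,-e$ at $-\varepsilon,0,\alpha$. The error $\lambda-f$ equals $-1,1,-1$ at $2,3,4$. The two lines cross in $(\alpha,2)$. Their maximum therefore fits $\mathcal I$ at level $e$, and $e(\mathcal I)\le e$.

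Let $p$ be any optimal solution, with left line $\ell$, right line $\ell'$ and breakpoint $r$. Suppose $r\le2$. Then $g=\ell'-\lambda$ satisfies $g(2)\ge-\delta$, $g(3)\le\delta$ and $g(4)\ge-\delta$. Extrapolation gives $-3\delta\le g\le5\delta$ on $[1,2]$. On this interval $f-\ell'-e=6\varepsilon(2-x)-g-\delta$, so
$$f-\ell'-e\le7\varepsilon\ \text{ on }[1,2],\qquad f-\ell'-e\ge\varepsilon\ \text{ on }[1,3/2].\tag{1}$$

If $r\le\alpha$, then (1) shows that $p$ does not fit $\alpha$. Thus $r>\alpha$. Now $\ell-\ell_\alpha$ is non-negative at $-\varepsilon$ and $\alpha$, and non-positive at $0$. It follows that $\ell=\ell_\alpha$ and $e(\mathcal I)=e$. Since $\ell_\alpha(2)<-e$, we have $r<2$, and (1) applies. At $x=r$ it gives $2e(r-\alpha)/\alpha\le7\varepsilon$. Hence
$$\alpha<r<\alpha+6\varepsilon.$$

The function $p-f$ is PWL, and all its vertices except $r$ belong to $\mathcal I$. So $r$ is the only point that can be added. If $r\le3/2$, then $V\ge\varepsilon$ by (1), and the algorithm continues with $\mathcal I\cup\{r\}$. Initially $\alpha=1$. By induction, iteration $k$ is not final as long as $6k\varepsilon\le1/2$. □

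Thus the order in Proposition 1 is sharp for every solver. Note that the Lipschitz constant of $f_\varepsilon$ is $2+2/\varepsilon$. After scaling to Lipschitz constant one, the lower bound is of the order of the inverse square root of the tolerance.

### 3.2. The Choice Among Optimal Solutions

The second example concerns one fixed analytic function. Here, a segment with slack can hide an error peak in any sufficiently wide gap.

**Theorem 2.** *Let $f=\cos$ on $[0,6\pi]$ and $B=4$, and let the bounds allow all slopes and intercepts in $[-6,6]$. If $\mathcal I$ contains the $13$ equidistant points $j\pi/2$, then the MILP has an optimal solution with excess $1/(8|\mathcal I|)$. Under any refinement rule, a solver can therefore prevent termination until $|\mathcal I|\ge1/(4\varepsilon)$.*

*Proof.* Among three segments, one contains three consecutive points $j\pi$. Hence $e(\mathcal I)\ge1$.

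Put $v=1/(8|\mathcal I|)$. Some interval $(t-2v,t+2v)\subset[\pi/3,\pi/2]$ contains no point of $\mathcal I$. Let $H=1+v+\cos t$. Let $p$ equal $H$ on $[0,t]$, fall with slope $-2$ on $[t,t+H/2]$, and vanish afterwards. This function is admissible, and $\pi/2$ lies inside its middle segment.

On $[0,t]$, the error $p-f$ is positive and increases to $1+v$, with slope at least $1/2$ on $[t-2v,t]$. On the middle segment, it has slope at most $-1$ and ends in $[-1,1]$. On the last segment, $|p-f|\le1$. So $p$ fits $\mathcal I$ at level $1$ and has excess $v$. □

## 4. Fitting Smooth Convex Functions

Neither effect persists for a fixed smooth convex function. Let $f\in C^2$ with $f''>0$, and let $B\ge3$. The concave case follows by a change of sign.

For $x<y$, let $\psi(x,y)$ be half the largest distance between $f$ and its chord over $[x,y]$. This is the least error of a line on $[x,y]$. The function $\psi$ is $C^1$, with $\partial_x\psi<0<\partial_y\psi$. By continuity and monotonicity, there is a unique partition $\underline X=t_0<\dots<t_n=\overline X$ for which all $\psi(t_{b-1},t_b)$ are equal (cf. Gavrilović 1975).

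Let $\ell_b^*$ be the $b$th chord, lowered by this common value. Denote its slope by $c_b^*=f'(\mu_b^*)$. We call the bounds *inactive* if they are finite and the lines $\ell_b^*$ satisfy them strictly.

Let $\mathcal R$ consist of all $t_b$ and $\mu_b^*$. Every admissible function has a segment containing two consecutive points $t_b$. So, for inactive bounds, the common value equals $e(\mathcal R)=E^*$. Define
$$\theta_b=\frac{f'(t_b)-c_b^*}{c_{b+1}^*-c_b^*}\in(0,1),\qquad\kappa=\sum_{b=1}^{n-1}\left(\frac1{|\ln\theta_b|}+\frac1{|\ln(1-\theta_b)|}\right).$$
Let $N(\varepsilon)$ be the largest number of iterations of Algorithm 1, over all initial discretizations and all choices in step 2.

**Theorem 3.** *Fix $f\in C^2$ with $f''>0$, $B\ge3$ and inactive bounds. As $\varepsilon\to0$, both refinement rules satisfy*
$$\kappa\ln(1/\varepsilon)-\mathcal O(1)\le N(\varepsilon)\le\mathcal O(\ln(1/\varepsilon)).$$
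*Under the all-peaks rule, and under the original rule if $B\le4$,*
$$N(\varepsilon)=(\kappa+o(1))\ln(1/\varepsilon).$$

*Proof.* Constants may depend on $f$, $B$ and the bounds. We write $x_+=\max\{x,0\}$.

*Lower bound.* Start from $\mathcal R$, so that $e(\mathcal I)=E^*$ throughout. Fix $1\le b<n$ and a small $y>0$. Replace $\ell_{b+1}^*$ by the chord over $[t_b+y,t_{b+1}]$ lowered by $E^*$, and let $p$ be the maximum of the resulting $n$ lines.

Outside $(t_b,t_b+y)$ we have $|p-f|\le E^*$. Inside, the error has a single peak of height $E^*+\Theta(y)$, at the breakpoint
$$r=t_b+(1-\theta_b+\mathcal O(y))\,y.$$
If the interval contains no data point, then $p$ is optimal and only $r$ can be added.

Begin with a small fixed $y$, and repeat with $r-t_b$ in place of $y$. The $\mathcal O(y)$ terms are summable, so $y=\Theta((1-\theta_b)^k)$ after $k$ steps. This yields $\ln(1/\varepsilon)/|\ln(1-\theta_b)|-\mathcal O(1)$ non-final iterations. The same construction to the left of $t_b$ has ratio $\theta_b$. These $2(n-1)$ sequences use disjoint intervals and can be run one after another.

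*Logarithmic upper bound.* By the mean value theorem, there is a constant $K\ge1$ with the following property. If $(x,y)$ is near $(t_{b-1},t_b)$ and $\psi(x,y)\le E^*+\omega$ with $\omega\ge0$, then
$$(y-t_b)_+\le K\big((x-t_{b-1})_++\omega\big),\qquad(t_{b-1}-x)_+\le K\big((t_b-y)_++\omega\big).\tag{2}$$

Consider an iteration with level $e$, excess $V$, lines $\ell_b$ and breakpoints $r_0,\dots,r_n$, inserting dummy breakpoints if needed. Then $\psi(r_{b-1},r_b)\le E^*+V$. Compactness and strict monotonicity of $\psi$ imply $r_b\to t_b$ as $V\to0$. Applying (2) from both ends gives $r_b=t_b+\mathcal O(V)$.

Consequently, $\ell_b-\ell_b^*$ is at least $-\mathcal O(V)$ at $t_{b-1}$ and $t_b$, and at most $\mathcal O(V)$ at $\mu_b^*$. Its coefficients are therefore $\mathcal O(V)$. The maximizer of $p-f$ on segment $b$ is thus a point $\mu_b=\mu_b^*+\mathcal O(V)$. The maximizers of $f-p$ are breakpoints.

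So a non-final iteration with small $V$ adds a worst point within $\mathcal O(V)$ of $\mathcal R$. This point has distance $\Omega(V)$ from all earlier points, because $p-f$ is uniformly Lipschitz. Hence only $\mathcal O(1)$ iterations have $V\in(u,2u]$, uniformly for small $u$. By the same separation, only $\mathcal O(1)$ iterations have $V$ above a fixed threshold. Summing over dyadic $u$ gives $\mathcal O(\ln(1/\varepsilon))$.

*Leading constant.* We use the all-peaks rule. For $B\le4$ and small $V$ the two rules agree, because every interior breakpoint belongs to a segment whose other end is a data point.

Fix a large $M$. Then choose $V_M\le1/M$ sufficiently small and $K_M$ sufficiently large. By the preceding count, all but $\mathcal O_M(1)$ iterations satisfy $K_M\varepsilon\le V\le V_M$. For these, put $\omega=V^{3/2}+\varepsilon$. The ratio $\omega/V$ is as small as we wish in terms of $M$.

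First, consider iterations with $(p-f)(\mu_b)\ge e+\omega$ for some $b$. They add $\mu_b$. If a later iteration of this kind has the same $b$ and excess $V'$, then it fits the old point $\mu_b$. Taylor's formula gives $(V')^{3/2}=\mathcal O((V+V')^2)$. For small $V_M$, this forces $V'\le V^{5/4}$. There are thus $\mathcal O(\ln\ln(1/\varepsilon))$ such iterations.

In each remaining iteration, $p-f\le e+\omega$ everywhere. Put $v_j=((f-p)(r_j)-e)_+$, so that $V=v_b$ for some $b$. If $v_j>0$, let $(t_j+\alpha_j,t_j+\beta_j)$ be the component of $\{f-p>e\}$ containing $r_j$. It contains no data point. If $v_j=0$, put $\alpha_j=\beta_j=r_j-t_j$. In particular, $\beta_0=\alpha_n=0$.

To the left and right of an interior $r_j$, the slopes of $f-p$ are $f'(t_j)-c_j^*+\mathcal O(V)$ and $f'(t_j)-c_{j+1}^*+\mathcal O(V)$. Therefore
$$\beta_j-\alpha_j=\Theta(v_j),\qquad r_j-t_j=\theta\alpha_j+(1-\theta)\beta_j\quad\text{with }\theta=\theta_j+\mathcal O(V).\tag{3}$$
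On $[t_{j-1}+\beta_{j-1},t_j+\alpha_j]$, the line $\ell_j$ has error at most $E^*+\omega$. So (2) gives
$$\alpha_j\le K\big((\beta_{j-1})_++\omega\big),\qquad-\beta_{j-1}\le K\big((-\alpha_j)_++\omega\big).\tag{4}$$

By (3), one of $\beta_b$ and $-\alpha_b$ is at least a constant times $V$. In the first case, some $j\le b$ satisfies $\beta_j\ge M((\beta_{j-1})_++\omega)$, since otherwise $\beta_b\le nM^n\omega$. In the second case, some $j\ge b$ satisfies $-\alpha_j\ge M((-\alpha_{j+1})_++\omega)$. Either way, (4) shows that
$$D:=\max\{|\alpha_j|,|\beta_j|\}\ge M\varepsilon,\qquad\alpha_j\le KD/M,\qquad\beta_j\ge-KD/M.\tag{5}$$
For large $M$, this gives $\beta_j-\alpha_j\ge M\varepsilon/2$. By (3), $r_j$ is added and has distance more than $2\varepsilon$ from all earlier points. Charge the iteration to the pair $(j,z)$, where $z=r_j-t_j$.

Fix $j$. At most one charged $z$ has $|z|\le\varepsilon$. If $z>0$, then (3) and (5) give $\alpha_j\le\mathcal O(z/M)$ and $z\le\rho\beta_j$, for a constant $\rho=1-\theta_j+\mathcal O(1/M)$. So no previously charged value lies in $(\rho z,z/\rho)$. At most $1+\ln(W/\varepsilon)/|\ln\rho|$ charged values therefore exceed $\varepsilon$. The same holds for values below $-\varepsilon$, with $\rho=\theta_j+\mathcal O(1/M)$. Sum over $j$, let $\varepsilon\to0$, and then let $M\to\infty$. □

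For a parabola, all $\theta_b$ equal $1/2$, and $\kappa\ln(1/\varepsilon)=2(B-2)\log_2(1/\varepsilon)$. The lower bound then starts from $2B-1$ equidistant points.

## 5. A Novel Algorithm with Logarithmically Many Iterations

Now let $f$ be $L$-Lipschitz, and drop the bounds on slopes and intercepts. We define a canonical discrete solution in Sect. 5.1, show that few points determine it in Sect. 5.2, and give the algorithm in Sect. 5.3.

### 5.1. Taut Functions

Fix a discretization $\mathcal J$ and a level $e\ge0$. Let $p$ be continuous and PWL, with breakpoints $\underline X=r_0<\dots<r_k=\overline X$ and lines $\ell_1,\dots,\ell_k$. Let $\sigma_b\in\{-1,1\}$ be the sign of the change of slope at $r_b$.

**Definition 2.** The function $p$ is *taut* for $(\mathcal J,e)$ if it fits $\mathcal J$ at level $e$ and satisfies (T1)–(T3).

(T1) For each $b<k$, there is $x_b\in\mathcal J\cap(r_b,r_{b+1}]$ with $\sigma_b(f-\ell_b)(x_b)>e$.

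A *contact* of sign $\tau\in\{-1,1\}$ of segment $b$ is a point $w\in\mathcal J\cap[r_{b-1},r_b]$ with $(\ell_b-f)(w)=\tau e$. If $b>1$ and $\tau=-\sigma_{b-1}$, we also require $w\ge x_{b-1}$. A line $\lambda$ *respects* the contact if $\tau(\lambda-\ell_b)(w)\le0$.

(T2) Each segment $b<k$ has contacts $y_b<z_b$, of signs $-\sigma_b$ and $\sigma_b$ respectively.

(T3) Segment $k$ has one or two contacts such that $\ell_k$ is the unique lexicographic minimizer of $(|c|,d)$ among the lines $cx+d$ respecting them.

The points named in (T1)–(T3), fewer than $3k$ in total, form the *support* of $p$. □

For $b<k$, every line $\lambda$ that respects $y_b$ and $z_b$ satisfies
$$\sigma_b(\lambda-\ell_b)\le0\quad\text{on }[z_b,\infty).\tag{6}$$

**Lemma 1.** *For every $(\mathcal J,e)$, there is a taut function with slopes in $[-L,L]$.*

*Proof.* We construct the lines from left to right. Maintain two points $u_1,u_{-1}\in\mathcal J$, both initially $\underline X$, and let $u$ be the larger one. For $x\in\mathcal J$ with $x\ge u$, let $A(x)$ be the polyhedron of lines $\lambda$ with
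$$\tau(\lambda-f)(w)\le e\qquad\text{for }\tau=\pm1,\ w\in\mathcal J\cap[u_\tau,x].$$
The set $A(u)$ contains a sufficiently steep line through $(u,f(u))$.

If $A(\overline X)\neq\emptyset$, take its lexicographic minimizer of $(|c|,d)$ as the last line. Otherwise, let $x_b$ be the first point with $A(x_b)=\emptyset$, and let $x^-$ be its predecessor. By convexity, there is one sign $\sigma_b$ with $\sigma_b(f-\lambda)(x_b)>e$ for all $\lambda\in A(x^-)$. Let $\ell_b$ maximize $\sigma_b\lambda(x_b)$ over $A(x^-)$.

By linear programming duality in two variables, this objective is a non-negative combination of at most two active constraints. As $x_b$ lies to the right of all constraint points, these constraints sit at points $y_b<z_b$ and have signs $-\sigma_b$ and $\sigma_b$. In particular, $z_b\ge u$, so $\ell_b$ fits $\mathcal J\cap[z_b,x_b)$. Set $u_{\sigma_b}=z_b$ and $u_{-\sigma_b}=x_b$, and continue. The process ends because $u$ increases.

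The difference $\sigma_b(\ell_{b+1}-\ell_b)$ is non-positive at $z_b$ and positive at $x_b$. The lines thus cross at some $r_b\in[z_b,x_b)$, and the slope changes with sign $\sigma_b$. We have $x_b\le r_{b+1}$, because either $x_b\le z_{b+1}$ or $r_{b+1}=\overline X$.

On $\mathcal J\cap[r_b,x_b)$, the constraint of sign $\sigma_b$ is imposed on $\ell_{b+1}$, and the opposite one is inherited from $\ell_b$. Hence $p$ fits $\mathcal J$. On $\mathcal J\cap[z_b,r_b)$, we have $\sigma_b(\ell_{b+1}-f)<\sigma_b(\ell_b-f)\le e$, so no constraint of $\ell_{b+1}$ is active there. The selected active constraints are therefore contacts, and (T1) and (T2) hold.

For $b<k$, the function $\sigma_b(\ell_b-f)$ does not decrease from $y_b$ to $z_b$, and it decreases from $z_b$ to $x_b$. The slope of $\ell_b$ thus lies between two difference quotients of $f$.

It remains to treat the last line. A slope $c$ occurs in $A(\overline X)$ exactly if
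$$c(w'-w)\ge f(w')-f(w)-2e$$
for all constraint points $w$ of sign $1$ and $w'$ of sign $-1$. If the chosen slope is zero, a constraint of sign $-1$ is active, and this contact gives (T3). Otherwise, one of the displayed inequalities is tight and excludes all slopes of smaller absolute value. Its two points give (T3). Moreover, $|c|\,|w'-w|=f(w')-f(w)-2e$, so $|c|\le L$. □

### 5.2. Minimality and Rigidity

The optimality of the greedy path is classical. We need it with an explicit certificate.

**Lemma 2.** *Let $p$ be taut at level $e$ with $k$ segments, and let $j<k$. A continuous PWL function $q$ that fits $\{y_b,z_b,x_b:b\le j\}$ at level $e$ has at least $j+1$ segments.*

*Proof.* For $b\le j$, the function $\sigma_b(q-\ell_b)$ is non-positive at $z_b$ and positive at $x_b$. Let $\xi_b$ be its last zero in $[z_b,x_b)$, and put $\xi_0=\underline X$. By (T2), $x_{b-1}\le z_b$ for $b>1$, so the $\xi_b$ increase strictly. We show that $q$ has a breakpoint in each $(\xi_{b-1},\xi_b]$.

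Otherwise, $q$ equals a line $\lambda$ from $\xi_{b-1}$ to slightly beyond $\xi_b$. Let $w\in\{y_b,z_b\}$. If $w\ge\xi_{b-1}$, then $\lambda$ respects $w$ because $q$ fits it. If $w<\xi_{b-1}$, then $b>1$ and $w<x_{b-1}$, so $w$ has sign $\sigma=\sigma_{b-1}$. The definition of $\xi_{b-1}$ and $w\ge r_{b-1}$ give
$$\sigma\lambda(w)\le\sigma\ell_{b-1}(w)\le\sigma\ell_b(w).$$
So $\lambda$ respects both contacts, and (6) contradicts the definition of $\xi_b$. □

In particular, for $e>e(\mathcal J)$ the function of Lemma 1 has at most $n$ segments. Its slopes are bounded, so the level $e(\mathcal J)$ is attained by compactness. Hence it also has at most $n$ segments for $e=e(\mathcal J)$.

The next lemma is the key step. It compares taut functions for different discretizations.

**Lemma 3.** *Let $p$ be taut for $(\mathcal J,e)$ and $p'$ be taut for $(\mathcal J',e)$. If each fits the support of the other at level $e$, then $p=p'$.*

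*Proof.* Primes refer to $p'$, and contacts are those in the supports. Suppose $\ell_j=\ell_j'$ and $\sigma_j=\sigma_j'$ for all $j<b$. We show that $\ell_b=\ell_b'$, and that either both segments are last, or neither is and $\sigma_b=\sigma_b'$. Induction then proves the lemma.

First, $\ell_b'$ respects every contact $w\le r_b'$ of segment $b$ of $p$. This is clear if $w\ge r_{b-1}'$. Otherwise, $b>1$ and $r_{b-1}\le w<r_{b-1}'$, so $p'(w)=\ell_{b-1}(w)$. With $\sigma=\sigma_{b-1}$,
$$\sigma\ell_b'(w)\le\sigma p'(w)\le\sigma\ell_b(w).$$
This settles contacts of sign $\sigma$. For a contact of sign $-\sigma$, the last inequality would be strict, and $p'$ would not fit $w$. Such a contact therefore cannot lie to the left of $r_{b-1}'$. The same statements hold with $p$ and $p'$ interchanged.

By symmetry, let $r_b\le r_b'$. If $r_b=\overline X$, both segments are last and each line respects the contacts of the other. Then (T3) gives $\ell_b=\ell_b'$.

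Now let $r_b<\overline X$. Assume $\sigma_b=1$; the other sign is symmetric. By (6), $\ell_b'\le\ell_b$ on $[z_b,\infty)$, so $\ell_b'$ does not fit $x_b$. The first step and (T2) give $r_{b-1}'\le z_b$. Since $p'$ fits $x_b$, we conclude that $r_b'<x_b$. Thus segment $b$ of $p'$ is not last.

The line $\ell_b$ respects both contacts $w$ of that segment. For $w\le r_b$, this is the first step. For $r_b<w\le r_b'$, we have
$$\ell_b'(w)\le\ell_b(w)<p(w)\le f(w)+e,$$
so $w$ has sign $-1$ and is respected. If $\sigma_b'=1$, then (6) for $p'$ gives $\ell_b\le\ell_b'$ on $[z_b',\infty)$, and the lines coincide.

Finally, suppose $\sigma_b'=-1$. The point $w=\min\{x_b,x_b'\}$ exceeds $r_b'$ and lies in segment $b+1$ of both functions. Hence
$$p'(w)<\ell_b'(w)\le\ell_b(w)<p(w).$$
If $w=x_b$, then $p'(w)<f(w)-e$. If $w=x_b'$, then $p(w)>f(w)+e$. Both contradict the hypothesis. □

Taking $\mathcal J=\mathcal J'$ shows that the taut function is unique.

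### 5.3. The Algorithm

Let $0<\varepsilon\le LW$, and put
$$h=\frac{\varepsilon}{2L},\qquad m=\Big\lceil\log_2\frac{2LW}{\varepsilon}\Big\rceil.$$

**Algorithm 2** (taut bisection).

1. **Initialize:** Take any discretization $\mathcal I$.
2. **Solve:** Compute $e(\mathcal I)$. Construct the taut function $p$ for $(\mathcal I,e(\mathcal I))$ as in Lemma 1.
3. **Check:** If $V\le\varepsilon/2$, return $p$.
4. **Refine:** Add the midpoint of every gap that is longer than $h$ and contains a point with $|p-f|>e(\mathcal I)$. Go to 2.

**Remark 1.** Step 2 needs one MILP and some linear programs in two variables. Every line of a taut function has a contact, and $e(\mathcal I)\le\|f\|$. By Lemma 1, the MILP bounds $|c|\le L$ and $|d|\le2\|f\|+L\max\{|\underline X|,|\overline X|\}$ therefore do not change $e(\mathcal I)$. For Lipschitz functions and the maximum difference, these are safe bounds of the kind requested by Rebennack and Krasko (2020, Sect. 6). □

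**Theorem 4.** *Let $f$ be $L$-Lipschitz and $0<\varepsilon\le LW$. From any initial discretization, Algorithm 2 stops after at most $6(B-1)m+1$ iterations. It returns a continuous PWL function with at most $B$ breakpoints and $\|p-f\|\le E^*+\varepsilon/2$.*

*If the domain splits into $s$ intervals on each of which $f$ is convex or concave, then each iteration adds at most $3(B+s-2)$ points.*

*Proof.* Let $\mathcal G$ arise from the initial discretization by repeatedly bisecting every gap longer than $h$. This set serves only the analysis. Every $\mathcal I$ in the run is a subset of $\mathcal G$. Let $p_{\mathcal G}$ be taut for $(\mathcal G,e(\mathcal G))$. The difference $p_{\mathcal G}-f$ is $2L$-Lipschitz, and every point is within $h/2$ of $\mathcal G$. So
$$\|p_{\mathcal G}-f\|\le e(\mathcal G)+\varepsilon/2.\tag{7}$$

First, we select the decisive points. Let $\mathcal S_1$ be the support of $p_{\mathcal G}$, which has fewer than $3n$ points. For $0\le e<e(\mathcal G)$, the taut function for $(\mathcal G,e)$ has more than $n$ segments. Lemma 2 with $j=n$ yields at most $3n$ points of $\mathcal G$ that no admissible function fits at level $e$. As $\mathcal G$ is finite, one such set $\mathcal S_2$ occurs for levels arbitrarily close to $e(\mathcal G)$. Every admissible function then has maximum error at least $e(\mathcal G)$ on $\mathcal S_2$. If $e(\mathcal G)=0$, take $\mathcal S_2=\emptyset$. The set $\mathcal S=\mathcal S_1\cup\mathcal S_2$ has at most $6n$ points.

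Second, suppose that the current $p$ fits $\mathcal S$ at level $e(\mathcal I)$. Then $e(\mathcal I)\ge e(\mathcal G)$, and equality holds because $\mathcal I\subset\mathcal G$. The function $p_{\mathcal G}$ fits all of $\mathcal G$, including the support of $p$. Lemma 3 gives $p=p_{\mathcal G}$, and the algorithm stops by (7).

Thus every non-final iteration has some $x\in\mathcal S$ with $|p-f|(x)>e(\mathcal I)$. This point lies in $\mathcal G\setminus\mathcal I$, so its gap is longer than $h$ and is bisected. This can happen at most $m$ times for each $x$. There are hence at most $6nm$ non-final iterations. The error bound follows from $e(\mathcal I)\le E^*$.

Finally, the breakpoints of $p$ cut the $s$ intervals into at most $n+s-1$ parts. On each part, $p-f$ is convex or concave, so $\{|p-f|>e(\mathcal I)\}$ has at most three components there. Each component lies in a single gap. □

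Bisecting all gaps would also take few iterations, but would create about $LW/\varepsilon$ points. Algorithm 2 adds $\mathcal O(B(B+s)\log(2LW/\varepsilon))$ points in total.

The function $f_\varepsilon$ has $s=2$ and $L=\mathcal O(1/\varepsilon)$, and the cosine has $s=7$ and $L=1$. On both, Algorithm 2 uses $\mathcal O(\log(1/\varepsilon))$ iterations and points, from the starts in Sect. 3. Theorem 1 shows that taut solutions do not achieve this under worst-point refinement. Theorem 2 shows that bisection does not achieve it with arbitrary optimal solutions.

The method also applies when the accuracy is prescribed in place of $B$.

**Corollary 1.** *Let $f$ be $L$-Lipschitz and $0<\varepsilon\le LW$. Let $B^*$ be the least number of breakpoints that permits maximum difference $\delta>0$. With $\delta$ in place of $e(\mathcal I)$ throughout, Algorithm 2 stops after at most $3(B^*-1)m+1$ iterations. Its output has at most $B^*$ breakpoints and maximum difference at most $\delta+\varepsilon/2$.*

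*Proof.* By Lemma 2, every taut function at level $\delta$ has at most $B^*-1$ segments. Repeat the proof of Theorem 4 at this fixed level, with $\mathcal S=\mathcal S_1$. □

## 6. Conclusions

Worst-point refinement converges geometrically for a fixed function with positive continuous second derivative and inactive bounds. Over functions of bounded variation, it can need order $1/\varepsilon$ solves, already for three breakpoints and with every solver. Selecting the taut solution and bisecting its violated gaps gives a logarithmic iteration bound for all Lipschitz functions. The discrete problems also stay of logarithmic size when the number of convex and concave parts is bounded.

These results concern worst cases in exact arithmetic, and we report no experiments. In an implementation, any gap longer than $h$ whose status is numerically doubtful may be bisected as well, without affecting the iteration bound.

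Two questions remain. One is whether Theorem 1 can be matched, from a start of bounded size, by functions with a uniformly bounded Lipschitz constant. The other is the leading constant in Theorem 3 for the original rule and $B\ge5$.
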